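# A Sampling-Based Proof of the Multinomial Logit Formulas for Forest Preferences

Claude

*Autonomous unpublished manuscript*

**Abstract.** A retailer often knows only part of a customer's ranking of the products. Jagabathula and Vulcano (2018) showed that when this partial order is a forest of rooted trees, its likelihood under the multinomial logit model has one factor per product. We derive this formula from a single displayed identity, without induction on the forest, integration, or auxiliary lemmas. The proof builds a ranking by repeatedly drawing an unlisted product and listing the highest unlisted product at or above it. The same identity shows that this procedure samples exactly from the model conditioned on the forest. Their conditional choice formula, which assumes that the undominated offered products are roots, can then be read off from one draw. We also show that, for forests, the choice formula holds for all positive weights exactly when these products are all roots or share a parent.

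**Keywords:** multinomial logit • Plackett–Luce model • partial orders • hook formula • exact sampling

## 1. Introduction

Personalized demand predictions rest on what past purchases reveal about a customer. Jagabathula and Vulcano (2018), JV from here on, record this information as a directed acyclic graph (DAG) on the products. They combine it with the Plackett–Luce distribution over rankings, which underlies the multinomial logit (MNL) model. Estimation then requires the probability that a random ranking agrees with the DAG. Prediction requires choice probabilities conditional on that agreement.

Both quantities involve sums over a possibly factorial number of rankings. The main theoretical result of JV evaluates the first in closed form when the DAG is a forest of rooted trees (their Propositions 3.1 and 3.2). A companion result evaluates the second under a condition on the offer set (their Proposition 3.3). In this paper, we obtain both from one elementary observation.

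### 1.1. Summary of Results

A Plackett–Luce ranking is generated by repeatedly drawing an unlisted product, with probability proportional to its weight, and listing it. Given a forest, we draw in the same way, but we list the highest unlisted product on the path from the root to the drawn product.

The output now always agrees with the forest. In the probability of each output, the denominators are unchanged, and the weight of each product in the numerator becomes the weight of its subtree. The probability of every consistent ranking is therefore multiplied by the same constant. Since the new probabilities add up to one, that constant is the reciprocal of the likelihood.

This proves the likelihood formula for every forest of rooted trees and all positive weights, and it identifies the conditional distribution of the ranking (Proposition 3.1). The choice formula follows under a weaker hypothesis than that of JV (Proposition 3.2). Two further results, not needed for these proofs, mark where the formulas stop being valid (Propositions 4.1 and 4.2).

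### 1.2. Positioning in the Literature

Our work connects to two streams of research. The first concerns hook formulas for forests. With equal weights, the likelihood formula is the count of linear extensions in Knuth (1973, §5.1.4, Exercise 20). With general weights, it is equivalent to an identity of Chapoton et al. (2008, Lemma 5.3): one reverses each ranking and divides by the product of the weights. Boussicault et al. (2010, Theorem C) prove that identity by integrating over a polyhedral cone, and again through a Hilbert series. Recently, Zheng (2026) used induction on the first vertex to prove a determinantal identity for sums over the orders compatible with a forest, with consequences for Plackett–Luce sampling. In the operations literature, Jagabathula et al. (2022) bound the likelihood of general DAGs.

The second stream proves product formulas by designing a random procedure and summing its output probabilities to one. We borrow this strategy from Greene et al. (1979), who used it for Young tableaux, and from Sagan and Yeh (1989), who used it for trees; see also Sagan (2009).

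The closest precedent is the equal-weight case of our procedure, which is a known way to sample a uniform linear extension: choose each available root in proportion to the size of its subtree (e.g., Bodini et al. 2016). Baron et al. (2026, Appendix E.2) use a rule of this kind and note its agreement with the hook formula. We claim neither that sampler nor the formulas of JV as new. Our contribution is the observation that the weighted procedure has exactly the Plackett–Luce denominators, together with the proofs that result from it.

## 2. Model Description

We first fix notation and then check that our setting includes every case treated by JV.

### 2.1. General Modeling Framework

Let $\mathcal N$ be a set of $n$ products with weights $v_a>0$, and write $v_A=\sum_{a\in A}v_a$. A ranking $\sigma=(\sigma_1,\dots,\sigma_n)$ lists the products from most to least preferred. Its Plackett–Luce probability is

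$$
\lambda(\sigma)=\prod_{r=1}^n\frac{v_{\sigma_r}}{v_{\sigma_r}+\cdots+v_{\sigma_n}}. \tag{1}
$$

Let $D$ be a DAG on $\mathcal N$. A ranking is *consistent* with $D$ if $a$ precedes $b$ for every arc $(a,b)$. We write $S_D$ for the set of consistent rankings and $\lambda(D)=\sum_{\sigma\in S_D}\lambda(\sigma)$ for the *likelihood* of $D$.

The set $\Psi(a)$ consists of $a$ and all nodes reachable from $a$. We call $a$ an *ancestor* of every other member of $\Psi(a)$. Thus, a ranking is consistent exactly when each product comes after all its ancestors.

A *root* is a node with no parent, and $D$ is a *forest* if every node has at most one parent. In a forest, there is a unique path from a root to any node $b$. We call it the *root path* of $b$. It consists of the ancestors of $b$, followed by $b$.

For a nonempty offer set $S\subseteq\mathcal N$, the *heads* of $S$ are its members with no ancestor in $S$, and $h_D(S)$ denotes the set of heads. Finally, $f(a,S,D)$ is the probability under (1), conditional on $S_D$, that $a$ is the first member of $S$ in the ranking.

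### 2.2. Discussion of Model Assumptions

JV work with disjoint unions of directed trees, each having a unique root. Such a tree on $k$ nodes has $k-1$ arcs, and each of its $k-1$ nonroot nodes receives at least one. Each therefore receives exactly one, so their graphs are forests in our sense. Products outside the trees are treated as isolated roots, and a no-purchase option is treated as one more product.

JV define heads through the restriction of $D$ to $S$. If this means the restricted partial order, their definition is ours. If it means the induced subgraph, their heads include ours, and their hypothesis that all heads are roots forces the two sets to coincide. Our results cover both readings.

## 3. Analysis: Forest Likelihoods and Choice Probabilities

This section presents the procedure and the two formulas. The proofs are in Appendix A1 and use no result from the literature.

**Draw-and-climb procedure**

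**Input** A forest $D$ on $\mathcal N$ and positive weights. All products are initially unlisted.

**Step 1** Draw an unlisted product $b$ with probability proportional to $v_b$.

**Step 2** Append to the list the first unlisted product on the root path of $b$. (This may be $b$ itself. Otherwise, $b$ stays unlisted.)

**Step 3** If an unlisted product remains, return to Step 1. Otherwise, output the list.

Let $q(\sigma)$ be the probability that the output is $\sigma$. Our first result contains Propositions 3.1 and 3.2 of JV.

**Proposition 3.1.** *For every forest $D$ and all positive weights,*

$$
\lambda(D)=\prod_{a\in\mathcal N}\frac{v_a}{v_{\Psi(a)}}. \tag{2}
$$

*Moreover, the procedure outputs only consistent rankings, and $q(\sigma)=\lambda(\sigma)/\lambda(D)$ for every $\sigma\in S_D$.*

As an illustration, take products $1,2,3$ with weights $1,2,3$ and the single arc $(1,2)$. There are three consistent rankings.

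| $\sigma$ | $\lambda(\sigma)$ | $q(\sigma)$ |
|---|---|---|
| $(1,2,3)$ | $\frac16\cdot\frac25\cdot\frac33$ | $\frac36\cdot\frac25\cdot\frac33$ |
| $(1,3,2)$ | $\frac16\cdot\frac35\cdot\frac22$ | $\frac36\cdot\frac35\cdot\frac22$ |
| $(3,1,2)$ | $\frac36\cdot\frac13\cdot\frac22$ | $\frac36\cdot\frac33\cdot\frac22$ |

In each row, the only change is that the numerator $v_1=1$ becomes $v_{\Psi(1)}=3$. The last column sums to one, so the middle column sums to $1/3$.

Because the procedure samples the conditional distribution, we can find choice probabilities by watching it run. Case (i) of the next result is Proposition 3.3 of JV.

**Proposition 3.2.** *Let $D$ be a forest and $S$ a nonempty offer set. Suppose that the heads of $S$ either (i) are all roots or (ii) all have the same parent. Then, for all positive weights,*

$$
f(a,S,D)=
\begin{cases}
\dfrac{v_{\Psi(a)}}{\sum_{h\in h_D(S)}v_{\Psi(h)}} & \text{if } a\in h_D(S),\\[3mm]
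0 & \text{otherwise.}
\end{cases} \tag{3}
$$

A head competes with the weight of its whole subtree because a draw anywhere in that subtree causes the head to be listed. When $D$ has no arcs, (2) says that (1) sums to one, and (3) is the usual MNL probability $v_a/v_S$ (Corollary 3.1 of JV). Neither fact is an input to our proofs.

## 4. Scope of the Formulas

We now ask whether the hypotheses can be relaxed. The proofs, which use the same procedure, are in Appendix A2.

In the example above, the offer set $\{2,3\}$ meets neither condition of Proposition 3.2. Product 2 is chosen with probability $1/5$, whereas (3) would give $2/5$. Such a failure can always be arranged.

**Proposition 4.1.** *Let $D$ be a forest and $S$ a nonempty offer set satisfying neither (i) nor (ii). Then (3) fails for some positive weights.*

JV also use the product in (2) as an approximation for general DAGs. The next result gives the direction of the error. To our recollection, this bound and its strictness are due to Jagabathula et al. (2022), and we contribute only the proof.

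**Proposition 4.2.** *For every DAG $D$ and all positive weights, $\lambda(D)\ge\prod_{a\in\mathcal N}v_a/v_{\Psi(a)}$. Equality holds if and only if the transitive reduction of $D$ is a forest.*

## 5. Comparison with Benchmark Proofs

We compare our argument with three others by listing what each must establish.

*The original proof.* JV develop preliminary results on the Plackett–Luce model, treat a single tree, and pass to forests through a further corollary.¹ Our proof needs no preliminary results and treats all forests at once.

*The integral proof.* In probabilistic language, the cone argument of Boussicault et al. (2010) has three steps. One represents (1) by the order of independent exponential variables, changes variables to the increments along the arcs, and evaluates the resulting integral. Our proof needs no such representation, Jacobian, or integral. It works directly with the finite product (1).

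*The inductive proof.* The folklore proof of Knuth's formula extends to weights, and it is the shortest competitor we know. One splits $S_D$ by the first product to get

$$\lambda(D)=\sum_{a\text{ a root}}\frac{v_a}{v_{\mathcal N}}\,\lambda(D-a).$$

One then assumes (2) for each smaller forest $D-a$, compares that product with the product for $D$, and checks that the subtree weights of the roots add up to $v_{\mathcal N}$.

Our argument is related to this one, since the normalized terms of the recursion are the step probabilities of the procedure. However, the formula need not be known in advance, and no products for smaller forests are compared. There is also no normalization to check, because each step is defined by an actual draw. For (2) alone, the saving is necessarily a few lines. There is a second saving for (3). To deduce case (i) from (2), one would construct another forest, with the other heads attached below $a$, and divide two likelihoods. Here, the identity that proves (2) has already supplied the conditional distribution, and (3) is the distribution of one draw.

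## 6. Conclusions

Conditioning the Plackett–Luce model on a forest amounts to passing each draw up to the highest unlisted product on its root path. The likelihood formula is the statement that the output probabilities of this procedure sum to one. When the heads of an offer set are all roots or share a parent, the choice formula describes a single draw. For other offer sets, repeated runs on the forest still give unbiased estimates of the choice probabilities. Whether these estimates improve predictions on panel data is an empirical question that we leave open.

## Appendix

### A1. Proofs for Section 3

**Proof of Proposition 3.1.** A product is listed only after all its ancestors, so the output lies in $S_D$.

Fix $\sigma\in S_D$, and suppose that $\sigma_1,\dots,\sigma_{r-1}$ have been listed. By consistency, every ancestor of $\sigma_r$ is listed and every member of $\Psi(\sigma_r)$ is unlisted. Hence $\sigma_r$ is listed next exactly when the draw falls in $\Psi(\sigma_r)$, and

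$$
q(\sigma)=\prod_{r=1}^n\frac{v_{\Psi(\sigma_r)}}{v_{\sigma_r}+\cdots+v_{\sigma_n}}
=\lambda(\sigma)\prod_{a\in\mathcal N}\frac{v_{\Psi(a)}}{v_a}. \tag{4}
$$

Summing over $S_D$ gives $1=\lambda(D)\prod_a v_{\Psi(a)}/v_a$, which is (2). Then (4) reads $q(\sigma)=\lambda(\sigma)/\lambda(D)$. ∎

**Proof of Proposition 3.2.** By Proposition 3.1, $f(a,S,D)$ is the probability that $a$ is the first member of $S$ to be listed. That member has no ancestor in $S$, so it is a head.

Let $U$ be the union of the sets $\Psi(h)$ over the heads $h$. These sets are disjoint, because no root path contains two heads. Watch the procedure from its start in case (i), and from just after the common parent is listed in case (ii). At that moment, all of $U$ is unlisted and no head has an unlisted ancestor.

A draw outside $U$ lists a product outside $U$, since $U$ contains everything reachable from its members. So $U$ stays entirely unlisted until a draw falls in $U$, which must eventually happen. Given the step at which it happens and all earlier draws, this draw lies in $\Psi(a)$ with probability $v_{\Psi(a)}/v_U$ for each head $a$. In that event, it lists $a$. ∎

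### A2. Proofs for Section 4

**Proof of Proposition 4.1.** Since (i) and (ii) both fail, the heads do not all have the same set of ancestors. Choose heads $a,b$ and a node $c$ that is an ancestor of $a$ but not of $b$. Because $a$ is a head and $b\in S$, we have $c\ne b$, so $b\notin\Psi(c)$.

Give weight $\varepsilon$ to each member of $\Psi(c)$ and weight one to every other product, where $0<\varepsilon<n^{-5}$. The right side of (3) for $a$ is then at least $\varepsilon/n$.

For $a$ to be chosen, both $c$ and $a$ must be listed before $b$. This requires two draws in $\Psi(c)$ while $b$ is unlisted. Given any history in which $b$ is unlisted, the next draw falls in $\Psi(c)$ with probability at most $n\varepsilon$. A union bound over pairs of steps gives

$$
f(a,S,D)\le\binom n2(n\varepsilon)^2\le n^4\varepsilon^2<\frac{\varepsilon}{n}. \qquad ∎
$$

**Proof of Proposition 4.2.** Transitive reduction changes neither $S_D$ nor $\Psi$, so assume that $D$ is reduced. Index the products, and modify Step 2 as follows. After drawing $b$, list the lowest-indexed unlisted product $a$ that has no unlisted ancestor and satisfies $b\in\Psi(a)$. Such a product exists by acyclicity.

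The output again lies in $S_D$, and listing $a$ requires a draw in $\Psi(a)$. So the first equality in (4) becomes "$\le$", factor by factor, and summing over $S_D$ gives the bound. For forests, equality is Proposition 3.1.

If $D$ is not a forest, some node $b$ has two parents $a$ and $a'$, say with $a$ of lower index. As $D$ is reduced, neither is an ancestor of the other. Let $A$ be the set of nodes that are ancestors of $a$ or of $a'$. This set contains the ancestors of all its members and excludes $a$, $a'$, and $b$. Hence some $\sigma\in S_D$ begins with the members of $A$, followed by $a'$.

When exactly $A$ has been listed, drawing $b\in\Psi(a')$ does not list $a'$, because $a$ is eligible and has lower index. The corresponding factor is therefore strictly smaller than in (4). All factors in (4) are positive, so the inequality is strict for this $\sigma$, and hence for the sum. ∎

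## Endnote

¹ The proofs of JV appear in an online appendix that we did not consult. Our description of their structure follows Section 3.1 of the published article.
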